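# When Training Creates Non-Homogeneous Patterns: A Folding-Entropy Threshold for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rout (2021) proposed that supervised learning leaves the neurons of a wide two-layer ReLU network homogeneous, and that an adversary creates patterns. We ask when a pattern is present at all, that is, when any test can tell the trained cloud of neurons from an untrained one. For a fixed training set, we find the exact threshold as the input dimension $d$ and the width $m$ grow. Gradient descent folds weight space along the hyperplane orthogonal to each input. After any fixed number of steps, with or without an adversary, a pattern appears at $m=(d\log d/\mathcal E)^2$, where $\mathcal E$ is an explicit entropy of these folds. Below this width, the trained cloud is asymptotically indistinguishable in total variation from an untrained one. For gradient flow on orthonormal inputs the threshold has order $d^2$, and we again find its constant. Consequently, supervision alone creates patterns, and an adversary can move their onset in either direction.

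## 1 Introduction

This paper determines when the hidden layer of a lazily trained ReLU network stops looking random. Rout (2021) observed Turing-like patterns in pictures of neurons trained against a critic, and none under supervision alone. The accompanying theorems, built on Du et al. (2019), bound the distance from initialization. The bound is constant in time under supervision and grows with time under adversarial interaction.

Upper bounds on distance cannot decide whether a pattern exists. A large motion may preserve the Gaussian law, while a tiny one may place many neurons on a common hyperplane. We therefore ask the statistical question directly. Given the shape of the cloud of neurons and their output signs, but neither the data nor the initial weights, can one tell that training took place?

The answer depends on the kink of the activation. Neurons on opposite sides of a hyperplane $x_p^\perp$ receive different updates, so the training map is many-to-one in a layer of thickness about $m^{-1/2}$. We call the information lost there the *folding entropy*, borrowing the term from Ruelle (1996). Our main finding is as follows.

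> *A pattern appears when the folding entropy of some group of inputs exceeds $d\log d$ for each dimension that the group spans. Below this level no test can find one.*

The difficult direction is the absence of a pattern. Trained neurons are dependent, their joint law may be singular, and the adversary is adaptive. We handle all three by counting the initializations that could have led to a given final state. We know of no earlier determination of this threshold. Related work is discussed in Appendix A.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. Limits are taken as $d\to\infty$ and $m=m(d)\to\infty$. Constants $C$ may depend on every fixed parameter, but not on $d$ or $m$.

**Problem Setup.** Fix labels $y_1,\dots,y_n$ and unit inputs $x_1,\dots,x_n$ spanning $\mathbb R^r\subset\mathbb R^d$. For $S\subset[n]$, let $\operatorname{rk}S=\dim\operatorname{span}\{x_p:p\in S\}$. We call $x_p^\perp$ the $p$-th *wall*. As in Rout (2021), the network is
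$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\sigma(u_j\cdot x),\qquad \sigma(w)=\max(w,0).$$
The $v_j$ are independent uniform signs and stay frozen. The matrix $U$ with rows $u_j$ starts from an independent standard Gaussian matrix $U_0$. Put $z_p=f(x_p)$. By the central limit theorem, $z(0)$ converges in law to a centered Gaussian vector $\zeta$ with covariance $\mathbb E[\sigma(u\cdot x_p)\sigma(u\cdot x_q)]$.

**Learning Algorithm.** At time $t$ the generator descends $\frac12\|z-y\|^2-\sum_p g_t(z_p)$. The critic $g_t$ may depend on the predictions so far and on independent randomness. Supervised learning is the case $g_t=0$. With $c_p(t)=y_p-z_p(t)+g_t'(z_p(t))$, gradient flow is
$$\dot u_j=\frac{v_j}{\sqrt m}\sum_p c_p(t)\,1\{u_j\cdot x_p>0\}\,x_p. \tag{1}$$
Gradient descent with step size $\eta$ is
$$u_j(t+1)=u_j(t)+\frac{v_j}{\sqrt m}\sum_p b_p(t)\,1\{u_j(t)\cdot x_p>0\}\,x_p,\qquad b=\eta c. \tag{2}$$
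We run (2) for a fixed number $N$ of steps and write $|b|=\sum_{p,t}|b_p(t)|$. The indicators are called *gates*.

### 2.1 Revisiting Symmetry and Homogeneity

Write $U_0=[A_0\ Z]$, where $A_0$ has $r$ columns. Training changes only this block, so the final weights are $U=[A\ Z]$, with $Z$ independent of everything else. The rows of $A$ are denoted $a_j$.

**Definition 1.** *The inhomogeneity of the trained layer is*
$$\mathcal I=\mathrm{TV}\big((UU^\top,v),\,(U_0U_0^\top,v)\big).$$

The matrix $UU^\top$ determines the cloud up to an orthogonal map. If $\mathcal I\to0$, every picture built from pairwise distances, such as a t-SNE plot, has asymptotically the same law before and after training. For an independent Haar orthogonal matrix $O$, we equivalently have
$$\mathcal I=\mathrm{TV}\big((UO,v),(U_0,v)\big). \tag{3}$$

### 2.2 Folding Model

Consider a neuron of sign $v$ near wall $p$ and far from the other walls. Its other gates $s=(s_q)_{q\ne p}$ stay constant. Under (2), its rescaled height $w=\sqrt m\,u\cdot x_p$ evolves by
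$$\phi_t(w)=w+v\Big(b_p(t)1\{w>0\}+\sum_{q\ne p}s_q\,b_q(t)\,x_p\cdot x_q\Big).$$
Let $\Phi=\phi_{N-1}\circ\dots\circ\phi_0$, and let $\varrho_p(w,s,v)=\#\Phi^{-1}(w)$. Since $\Phi$ is a piecewise translation, $\varrho_p$ is the density profile produced from a flat one.

Let $\pi_p$ be the law of $(s,v)$ when $u$ is standard Gaussian in $x_p^\perp$ and $v$ is an independent uniform sign. Put $\lambda_p=(2\pi)^{-1/2}dw\otimes\pi_p$.

**Definition 2.** *The folding entropy of wall $p$, and the largest folding entropy per dimension, are*
$$\mathcal E_p(b)=\int\varrho_p\log\varrho_p\,d\lambda_p,\qquad \mathcal E(b)=\max_{\emptyset\ne S\subset[n]}\frac{\sum_{p\in S}\mathcal E_p(b)}{\operatorname{rk}S}.$$

## 3 Theoretical Analysis

We keep the usual condition on the data.

**Assumption 1.** *No two inputs are parallel.*

Our upper bounds on $\mathcal I$ use the second moment method. A *frame* is a $d\times r$ matrix with orthonormal columns. For independent uniform frames $Q,Q'$, put
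$$\Gamma=Q^\top Q',\qquad \ell=(1-\|\Gamma\|^2)^{1/2}.$$
Thus $\ell$ is the sine of the smallest angle between their ranges. Given the frames, let $M_\Gamma$ be the density of $(U_0Q,U_0Q')$ with respect to the product of its marginals.

Let $\gamma$ be the law of $(A_0,v)$. For a finite measure $\nu$ on the same space, define
$$\Omega_\Gamma(\nu)=2^m\sum_v\iint M_\Gamma(A,A')\,\nu(dA,v)\,\nu(dA',v).$$
If $\nu$ has density $F$ with respect to $\gamma$, this equals $\mathbb E[F(U_0Q,v)F(U_0Q',v)\mid Q,Q']$.

Each argument below fixes a good event $\mathcal G$ that does not involve $Z$. We write $\nu_{\hat A}$ for the law of $(\hat A,v)$ restricted to $\mathcal G$, without normalization.

### 3.1 Warm-Up: Gradient Flow

**Theorem 1.** (Threshold for Gradient Flow)

*(a) Run (1) against any critic up to a time $T\le\infty$ for which $\int_0^T\|c\|_1dt$ is bounded in probability. If $m=o(d^2)$, then $\mathcal I\to0$.*

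*(b) Run supervised gradient flow to equilibrium on orthonormal inputs. If $d/\sqrt m\to\tau\in[0,\infty)$, then*
$$\mathcal I\to\mathbb P\Big(\max_p|y_p-\zeta_p|>\sqrt{2\pi}\,\tau\Big).$$

In supervised learning, the hypothesis of (a) follows from the exponential decay of the residual (Du et al. 2019).

*Proof.* We use three lemmas, proved in Appendix B.

**Lemma 1.** (Angles) *For $0<\epsilon\le1$, $0\le D\le d-2r-1$ and $S\subset[n]$,*
$$\mathbb E[\ell^{-D};\,\ell\le\epsilon]\le2\cdot10^d\epsilon^{\,d-2r-D},$$
$$\mathbb P\big(\operatorname{dist}(Qx_p,\operatorname{ran}Q')\le\epsilon\text{ for all }p\in S\big)\le C^d\epsilon^{(d-2r)\operatorname{rk}S}.$$

**Lemma 2.** (Counting) *Suppose that on $\mathcal G$ the displacement $\hat A-A_0$ takes finitely many values, belongs to a set $\mathcal D(\hat A,v)$ determined by $(\hat A,v)$, and satisfies $\|\hat A\|_F^2\le\|A_0\|_F^2+2\Lambda$. Then $\nu_{\hat A}$ has density at most $e^\Lambda|\mathcal D|$ with respect to $\gamma$.*

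**Lemma 3.** (Reduction to Small Angles)

*(i) If $\|A-\hat A\|_F\le R$ on $\mathcal G$ and $\nu_{\hat A}\le K\gamma$, then $\Omega_\Gamma(\nu_A)\le K\exp(2R^2\|\Gamma\|/\ell^2)$.*

*(ii) Suppose that $\|A-A_0\|_F\le B$ on $\mathcal G$ for a constant $B$, and that*
$$\mathbb E\big[\Omega_\Gamma(\nu_A);\,\ell\le d^{-1/4}\big]\to0. \tag{4}$$
*Then the matrix equal to $A$ on $\mathcal G$ and to $A_0$ elsewhere has inhomogeneity $o(1)$. In particular, $\mathcal I\le\mathbb P(\mathcal G^c)+o(1)$.*

Integrating (1) gives
$$a_j=a_j(0)+\frac{v_j}{\sqrt m}\sum_p\beta_{jp}x_p,\qquad \beta_{jp}=\int_0^Tc_p\,1\{u_j\cdot x_p>0\}\,dt.$$
Let $\alpha_p=\int_0^Tc_p\,dt$, and call $(j,p)$ *exceptional* if $\beta_{jp}\notin\{0,\alpha_p\}$. Fix $B\ge1$ and $\kappa\in(0,1)$. Let $\mathcal G$ be the event that:

- $\int_0^T\|c\|_1dt\le B$, and at most $(1-\kappa)d$ pairs are exceptional;
- $\|A_0\|_F\le2\sqrt{mr}$, and at most $3nB\sqrt m$ pairs satisfy $|a_j(0)\cdot x_p|\le3B/\sqrt m$.

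The second item holds with probability tending to one. On $\mathcal G$, every neuron stays within $B/\sqrt m$ of its start. We claim that (4) holds whenever $m=O(d^2)$.

Given $\ell$, round all $\alpha_p$ and $\beta_{jp}$ toward zero to multiples of $\ell/n$. The resulting matrix satisfies $\|\hat A-A\|_F\le\ell$ and $\|\hat a_j-a_j(0)\|\le B/\sqrt m$.

If $|\hat a_j\cdot x_p|>2B/\sqrt m$, that gate never changed, so $\hat\beta_{jp}=\hat\alpha_p1\{\hat a_j\cdot x_p>0\}$. At most $3nB\sqrt m$ pairs remain, and each has coefficient $0$, has coefficient $\hat\alpha_p$, or is exceptional. Hence $(\hat A,v)$ leaves at most
$$3^{3nB\sqrt m}(3nB/\ell)^D,\qquad D=n+(1-\kappa)d,$$
possible displacements. Lemma 2, with $\Lambda=O(\sqrt m)$, gives $\nu_{\hat A}\le C^d\ell^{-D}\gamma$. By Lemmas 3(i) and 1, the expectation in (4) is at most $C^dd^{-(\kappa d-2r-n)/4}\to0$. This proves the claim.

For (a), an exceptional pair must start within $B/\sqrt m$ of its wall. There are only $O(\sqrt m)=o(d)$ such pairs. Apply Lemma 3(ii) and let $B\to\infty$.

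For (b), take the inputs to be coordinate vectors. Given $v$, the columns of $A$ evolve independently, and
$$\dot c_p=-h_pc_p,\qquad h_p(t)=\tfrac1m\#\{j:u_j(t)\cdot x_p>0\}.$$
Thus $c_p$ keeps its sign. Active neurons with $v_jc_p>0$ stay active, so $h_p\ge1/5$ for all time with probability tending to one. The other active neurons move toward the wall and stop if they reach it.

It follows that $\alpha_p=O_{\mathbb P}(1)$, hence $h_p=\frac12+o_{\mathbb P}(1)$ uniformly in time, and hence $\alpha_p=2c_p(0)+o_{\mathbb P}(1)$. The number of neurons stopped on wall $p$ is
$$k_p=\#\Big\{j:v_j\alpha_p<0,\ 0<a_j(0)\cdot x_p\le\tfrac{|\alpha_p|}{\sqrt m}\Big\}=\sqrt m\Big(\frac{|y_p-z_p(0)|}{\sqrt{2\pi}}+o_{\mathbb P}(1)\Big).$$
The law of large numbers used here is uniform over bounded $\alpha_p$, by monotonicity.

If some $k_p\ge d$, then a $d\times d$ principal minor of $UU^\top$ vanishes. This has probability zero at initialization, which gives the lower bound on $\mathcal I$.

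For the upper bound, note that only stopped neurons can be exceptional. Apply the claim to column $p$ alone, together with $Z$, in dimension $d-n+1$. Call its good event $\mathcal G_p$, and reset that column to its initial value off $\mathcal G_p$. The modified columns are still independent given $v$. By Lemma 3(ii), we may replace them one at a time by Gaussian columns, each at cost $o(1)$ in total variation. Therefore $\mathcal I\le\mathbb P(\bigcup_p\mathcal G_p^c)+o(1)$. Let $B\to\infty$ and $\kappa\to0$. $\square$

### 3.2 Main Result: Gradient Descent With Any Adversary

**Theorem 2.** (Breakdown of Homogeneity) *Suppose Assumption 1 holds. Run $N$ steps of (2) against any critic for which $b$ converges in law to some $b^*$. If $d\log d/\sqrt m\to\tau\in[0,\infty]$, then*
$$\mathbb P\big(\mathcal E(b^*)>\tau\big)\le\liminf\mathcal I\le\limsup\mathcal I\le\mathbb P\big(\mathcal E(b^*)\ge\tau\big).$$

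*Proof.* We first describe the profiles.

**Lemma 4.** *For fixed $(p,s,v)$,*
$$\varrho_p(w)=\sum_{h\in\{0,1\}^N}1\{e_h^-(b)<w\le e_h^+(b)\},$$
*where the finite endpoints are $1$-Lipschitz in $b$ and bounded in absolute value by $|b|$. Moreover, $\varrho_p=1$ for $|w|>|b|$, and $\int(\varrho_p-1)\,d\lambda_p=0$. The function $\mathcal E_p$ is continuous and positively homogeneous of degree one.*

*Proof.* Fix a history $h$ of gate $p$. Let $\xi_t$ be the total displacement that it prescribes during steps $t,\dots,N-1$. This is linear in $b$, with $|\xi_t|\le|b|$. A point $w$ is reached with history $h$ exactly when $1\{w-\xi_t>0\}=h_t$ for all $t$. So $e_h^-=\max_{h_t=1}\xi_t$ and $e_h^+=\min_{h_t=0}\xi_t$.

This gives every claim except the integral. For large $W$, the preimage of $[-W,W]$ has length $2W-v\sum_tb_p(t)$. Hence
$$\int(\varrho_p-1)\,dw=-v\sum_tb_p(t), \tag{5}$$
which averages to zero over $v$. $\square$

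Fix $B\ge1$ and $\epsilon>0$, and put $L=B+1$. For small $\delta>0$, let $\mathcal B$ be a finite $\delta/2$-net of $\{|b|\le B\}$. For $\bar b\in\mathcal B$, define the envelope
$$\bar\varrho_p=\delta\,1\{|w|\le L\}+\sum_h1\{e_h^-(\bar b)-\delta<w\le e_h^+(\bar b)+\delta\}.$$
It lies in $[\delta,2^N+1]$ and equals $1$ for $|w|>L$.

Suppose $|b-\bar b|\le\delta/2$, and let $\varrho_p$ be the profile of $b$. Then $\bar\varrho_p=\varrho_p+\delta1\{|w|\le L\}$ outside a set of measure $O(\delta)$. We may therefore fix $\delta$ so small that, for all such pairs,
$$\int(\bar\varrho_p-1)\,d\lambda_p\le\epsilon,\qquad\Big|\int\varrho_p\log\bar\varrho_p\,d\lambda_p-\mathcal E_p(b)\Big|\le\epsilon. \tag{6}$$
Define
$$\psi_p^{\bar b}(a,v)=\bar\varrho_p\big(\sqrt m\,a\cdot x_p,\,(1\{a\cdot x_q>0\})_{q\ne p},\,v\big),\qquad\Psi_p^{\bar b}(A,v)=\prod_j\psi_p^{\bar b}(a_j,v_j).$$

**Lemma 5.** *Let $\delta_m\to0$. With probability tending to one, the following holds for every $p$. If $|b|\le B$ and $|b-\bar b|\le\delta/2$, then every $\hat A$ satisfying*
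$$\|\hat a_j-a_j\|\le\delta_m,\qquad\sqrt m\,|(\hat a_j-a_j)\cdot x_p|\le\delta_m\qquad(j\in[m])$$
*has $\big|m^{-1/2}\log\Psi_p^{\bar b}(\hat A,v)-\mathcal E_p(b)\big|\le2\epsilon$.*

The proof is in Appendix B.

We also need an estimate for untrained weights. For a frame $Q$, the function $u\mapsto\psi_p^{\bar b}(Q^\top u,v)-1$ is bounded and supported on the slab $|u\cdot Qx_p|\le L/\sqrt m$. By (6), its mean at initialization is at most $(\epsilon+o(1))/\sqrt m$.

Put $\ell_*=\log m/\sqrt m$. If the angle between the normals of two such slabs has sine at least $\ell_*$, their intersection has probability $O(1/(m\ell_*))=o(m^{-1/2})$. Expanding the product for one neuron and using independence across neurons gives
$$\mathbb E\prod_{i=1}^K\Psi_{p_i}^{\bar b_i}(U_0Q_i,v)\le e^{(K\epsilon+o(1))\sqrt m}. \tag{7}$$
This holds uniformly over $K\le2n$ and fixed frames whose normals $Q_ix_{p_i}$ are pairwise separated in this sense.

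#### Above the Threshold

Assume $\tau<\infty$. We construct a test for (3).

For each nonempty $S$, put $k=\operatorname{rk}S$. Choose an orthonormal basis $e_1,\dots,e_r$ of $\mathbb R^r$ whose first $k$ vectors span the inputs in $S$. There is a set $\mathcal N_S$ of frames such that every frame $Q$ has some $\hat Q\in\mathcal N_S$ with
$$\|(\hat Q-Q)e_i\|\le\begin{cases}1/(\sqrt m\log m),&i\le k,\\ 1/\log m,&i>k.\end{cases}$$
To build it, cover the product of $r$ spheres by products of balls with half these radii, and keep one frame from each product that contains one. This gives
$$\log|\mathcal N_S|\le kd\log(6\sqrt m\log m)+rd\log(6\log m)=(k\tau+o(1))\sqrt m.$$

Given weights $(W,v)$, declare a pattern if, for some $S$, $\bar b\in\mathcal B$ and $\hat Q\in\mathcal N_S$,
$$\sum_{p\in S}\log\Psi_p^{\bar b}(W\hat Q,v)\ge(\tau\operatorname{rk}S+2n\epsilon)\sqrt m.$$
For $W=U_0$, this has probability $o(1)$, by (7), Markov's inequality and a union bound.

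For $W=UO$, let $Q$ consist of the first $r$ columns of $O^\top$, so that $WQ=A$. Choose its approximations $\hat Q\in\mathcal N_S$ as functions of $Q$. They are then independent of $U_0$. By the Gaussian tail bound, with probability tending to one on $\{|b|\le B\}$,
$$|u_j^\top O(\hat Q-Q)e_i|\le\big(2\sqrt{\log m}+B/\sqrt m\big)\|(\hat Q-Q)e_i\|$$
for all $i$, $j$ and $S$. So Lemma 5 applies to $\hat A=W\hat Q$ for each $p\in S$, with $\delta_m=C/\sqrt{\log m}$.

Outside an event of vanishing probability, the test therefore declares a pattern whenever $|b|\le B$ and $\mathcal E(b)>\tau+4n\epsilon$. Since $\mathcal E$ is continuous, letting $\epsilon\to0$ and $B\to\infty$ proves the lower bound.

#### Below the Threshold

The upper bound is trivial for $\tau=0$. Otherwise fix a finite $\tau'\in(0,\tau)$, and take $\epsilon$ with $5n\epsilon<\min(\tau/4,\tau-\tau')$. Let $\mathcal G$ be the event that:

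- $|b|\le B$ and $\mathcal E(b)\le\tau'$;
- $\|A_0\|_F\le m$ and $\|z(0)\|\le m^{1/4}$;
- at most $m^{1/4}$ neurons start within $2L/\sqrt m$ of two different walls;
- the conclusion of Lemma 5 holds with $\delta_m=1/m$.

The last three items hold with probability tending to one. For the third, the expected number of such neurons is $O(1)$. It remains to verify (4).

*Step 1: rounding.* Fix $Q,Q'$. Round the entries of $b$ toward zero to multiples of $\ell^2/(nNm)$, obtaining $\hat b$. Keep the true gate histories $h_{jp}(t)$, and define
$$\hat a_j=a_j(0)+\frac{v_j}{\sqrt m}\sum_{p,t}h_{jp}(t)\,\hat b_p(t)\,x_p.$$
Then $\sqrt m\|\hat a_j-a_j\|\le\ell^2/m$ for every $j$, so $\|\hat A-A\|_F\le\ell^2/m$.

Up to an additive constant, $\log M_\Gamma$ is a quadratic form of norm at most $2/\ell^2$. On $\mathcal G$ its arguments have norm $O(m)$, so rounding changes it by $O(1)$. Hence
$$\Omega_\Gamma(\nu_A)\le C\,\Omega_\Gamma(\nu_{\hat A}). \tag{8}$$

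*Step 2: counting histories.* Put $\hat\alpha_p=\sum_t\hat b_p(t)$. A gate can change only if $|a_j(0)\cdot x_p|\le B/\sqrt m$. Therefore
$$\big|\langle A_0,\hat A-A_0\rangle-\hat\alpha\cdot z(0)\big|\le2B^2.$$
Also $\|\hat A-A_0\|_F\le B$, so we may take $\Lambda=O(m^{1/4})$ in Lemma 2.

Given $(\hat A,v)$, we now list the possible displacements. First choose $\hat b$, in at most $(Cm/\ell^2)^{nN}$ ways. Next choose a net point $\bar b$ within $\delta/2$ of $b$. By the definition of $\mathcal G$, we need only list those satisfying
$$\sum_{p\in S}\log\Psi_p^{\bar b}(\hat A,v)\le(\tau'\operatorname{rk}S+2n\epsilon)\sqrt m\quad\text{for all }S. \tag{9}$$

Finally choose the gate histories. Suppose $\hat a_j$ is farther than $L/\sqrt m$ from every wall except possibly wall $p$. Its other gates were then constant and can be read from $\hat a_j$. By Lemma 4, its history $h$ at wall $p$ satisfies, for large $m$,
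$$e_h^-(\bar b)-\delta<\sqrt m\,\hat a_j\cdot x_p\le e_h^+(\bar b)+\delta.$$
So this row has at most $\prod_q\psi_q^{\bar b}(\hat a_j,v_j)$ possible histories. There are at most $m^{1/4}$ other rows, and each has at most $2^{nN}\le C\prod_q\psi_q^{\bar b}(\hat a_j,v_j)$ histories.

Lemma 2 now gives
$$\frac{d\nu_{\hat A}}{d\gamma}\le\ell^{-2nN}e^{o(\sqrt m)}\sum_{\bar b\in\mathcal B}1\{(9)\}\prod_p\Psi_p^{\bar b}. \tag{10}$$

*Step 3: overlap of two frames.* Let
$$S=\{p:\operatorname{dist}(Qx_p,\operatorname{ran}Q')\le\ell_*\},\qquad k=\operatorname{rk}S.$$
Insert (10) into both arguments of $\Omega_\Gamma$. For the frame $Q$, bound the factors with $p\in S$ by (9). The remaining factors have normals $Qx_p$ for $p\notin S$ and $Q'x_q$ for $q\in[n]$. These are pairwise separated, by Assumption 1 and the definition of $S$. So (7) applies, and with (8) we obtain, for large $m$,
$$\Omega_\Gamma(\nu_A)\le\ell^{-4nN}\exp\big((k\tau'+5n\epsilon)\sqrt m\big). \tag{11}$$

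*Step 4: averaging over frames.* Lemma 1 gives $\mathbb E\,\ell^{-d/2}\le C^d$. By Hölder's inequality, every event $E$ satisfies
$$\mathbb E[\ell^{-4nN};E]\le C\,\mathbb P(E)^{1-8nN/d}.$$
Lemma 1 also gives
$$\mathbb P(\ell\le d^{-1/4})\le e^{-(1/4-o(1))d\log d}.$$
If $\tau=\infty$, these two bounds and (11) prove (4).

If $\tau<\infty$, then $d\log d\sim\tau\sqrt m$, and the same bounds handle $k=0$ because $5n\epsilon<\tau/4$. For $k\ge1$, the second part of Lemma 1 gives
$$\mathbb P(\operatorname{rk}S=k)\le C^d\ell_*^{\,k(d-2r)}=e^{-(k\tau-o(1))\sqrt m}.$$
The corresponding contribution to (4) is at most
$$\exp\big(-(k(\tau-\tau')-5n\epsilon-o(1))\sqrt m\big)\to0.$$

Thus (4) holds, and Lemma 3(ii) yields
$$\limsup\mathcal I\le\mathbb P(|b^*|\ge B)+\mathbb P(\mathcal E(b^*)\ge\tau').$$
Let $B\to\infty$ and $\tau'\uparrow\tau$. $\square$

#### The Role of the Adversary

**Corollary 1.** *Suppose Assumption 1 holds, and fix $\eta>0$ and $N\ge1$.*

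*(a) For every critic with uniformly bounded slopes, $\mathcal I\to0$ if $m=o(d^2\log^2d)$.*

*(b) Appending training steps never decreases $\mathcal E$. Also, $\mathcal E(b)>0$ whenever $b\ne0$.*

*(c) Under supervision alone, $\mathcal I\to\mathbb P(\mathcal E(b^*)>\tau)$, where*
$$b^*(t)=\eta(I-\eta\mathcal H^\infty)^t(y-\zeta),\qquad\mathcal H^\infty_{pq}=x_p\cdot x_q\;\mathbb P(u\cdot x_p>0,\ u\cdot x_q>0).$$
*In particular, $\mathcal I\to1$ if $m/(d^2\log^2d)\to\infty$.*

*Proof.* (a) Since $|z_p(t+1)-z_p(t)|\le\|b(t)\|_1$, induction shows that $b$ is tight. Apply Theorem 2 along subsequences.

(b) A change of variables gives $\mathcal E_p=\int\log\#\Phi^{-1}(\Phi(w))\,d\lambda_p$. Composing with another map can only enlarge these fibers. Now consider the first step with $b_p(t)\ne0$. Earlier steps are translations. For the sign with $vb_p(t)<0$, this step is two-to-one on an interval of length $2|b_p(t)|$. Hence $\mathcal E_p>0$.

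(c) Only $O_{\mathbb P}(\sqrt m)$ neurons change a gate, and each changes the predictions by $O(|b|/m)$. Thus
$$z(t+1)-z(t)=\mathcal H^\infty b(t)+o_{\mathbb P}(1),$$
which identifies $b^*$. The functions $\sigma(u\cdot x_p)$ have kinks on distinct hyperplanes, so they are linearly independent and $\zeta$ has a density. By homogeneity and (b), each ray of values of $y-\zeta$ meets $\{\mathcal E=\tau\}$ at most once. This event therefore has probability zero. $\square$

**Corollary 2.** *For every $\epsilon>0$, there is a training problem and a sequence of widths for which $\lim\mathcal I<\epsilon$ under supervision and $\lim\mathcal I>1-\epsilon$ with a critic. There is another for which these two conclusions are exchanged.*

*Proof.* Take $n=1$. At each step, let the linear critic $g(z)=\theta z$ maximize the gradient-penalized objective $g(y)-g(z)-\theta^2/(2\mu)$. Its slope is $\mu(y-z)$, and $\mu=0$ represents supervision. Choose $\eta$ and $\mu$ so that $q=\eta(1+\mu)/2<1$. As above, $b^*(t)=2q(1-q)^t(y-\zeta)$.

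For one sign of $v$, the map $\Phi$ is injective. For the other, the neurons that cross the wall at step $t$ fill $(-|b^*(t)|,0]$ and stop. In that case $\varrho(w)=1+\#\{t:|b^*(t)|>|w|\}$ for $w\le0$, and $\varrho(w)=1$ for $w>0$. Consequently,
$$\mathcal E(b^*)=\frac{|y-\zeta|}{\sqrt{2\pi}}J_N(q),\qquad J_N(q)=\sum_{k=1}^Nq(1-q)^{k-1}\omega_k,$$
where $\omega_k=(k+1)\log(k+1)-k\log k$.

The function $J_1$ is strictly increasing in $q$. The function $J_\infty$ is strictly decreasing, because it averages the strictly increasing sequence $\omega_k$ under a geometric law. So the critic raises $J_N$ for $N=1$ and lowers it for large $N$. In either case, choose $J$ strictly between the two values, set $\tau=|y|J/\sqrt{2\pi}$, and take $|y|$ large. Theorem 2 finishes the proof. $\square$

## 4 Discussion of Insights from Analysis

The pattern consists of thin stripes along the walls. By (5), a stripe gains neurons of one output sign and loses neurons of the other. This resembles the separation of two morphogens, but it requires neither an instability nor an adversary. It comes from the discontinuity of the gate.

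The threshold compares two amounts of information. Wall $p$ carries about $\sqrt m\,\mathcal E_p$ nats of evidence, while locating one direction accurately enough to see its stripe costs about $d\log d$ nats. For linearly independent inputs, the strongest wall decides alone. Inputs in a common low-dimensional subspace share the cost, which explains the rank in Definition 2. In Theorem 1(b), neurons land exactly on a wall, so $d$ of them suffice and the logarithm disappears.

The contrast proposed by Rout (2021), with homogeneity under supervision and patterns under a critic, does occur in a window of widths. By Corollary 2, the opposite contrast occurs as well. By Corollary 1(b), a critic introduced for finitely many further steps cannot remove a pattern that has already formed.

## 5 Conclusion & Future Work

We found the exact width at which gradient descent makes a ReLU layer distinguishable from a random one, for any data satisfying Assumption 1, with or without an adversary.

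The results keep the training set and the number of descent steps fixed, and the top layer frozen. They therefore do not cover the experiments of Rout (2021), which train both layers on large datasets. For gradient flow, we obtained the exact constant only for orthonormal inputs. Our tests use exhaustive search, and we make no claim about efficient ones. The flow constant for general data and the case of a growing training set are not resolved here.

## Broader Impact

The results describe when released weights reveal that training occurred. They concern an observer who does not know the orientation of the data, and they are not a privacy guarantee against one who holds candidate inputs.

## References

- Banks, J.; Moore, C.; Vershynin, R.; Verzelen, N.; and Xu, J. 2018. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*.
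- Diakonikolas, I.; Kane, D.; and Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Du, S.; Zhai, X.; Póczos, B.; and Singh, A. 2019. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- Eaton, M. 1989. *Group Invariance Applications in Statistics*. IMS.
- Haim, N.; Vardi, G.; Yehudai, G.; Shamir, O.; and Irani, M. 2022. Reconstructing training data from trained neural networks. arXiv:2206.07758.
- Hardt, M.; and Moitra, A. 2013. Algorithms and hardness for robust subspace recovery. *COLT*.
- Iurada, L.; Bombari, S.; Tommasi, T.; and Mondelli, M. 2025. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.
- Loo, N.; Hasani, R.; Lechner, M.; Amini, A.; and Rus, D. 2024. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*.
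- Mao, C.; and Wein, A. 2021. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- Rout, L. 2021. Why adversarial interaction creates non-homogeneous patterns: a pseudo-reaction-diffusion model for Turing instability. *AAAI*. arXiv:2010.00521.
- Ruelle, D. 1996. Positivity of entropy production in nonequilibrium statistical mechanics. *J. Stat. Phys.*
- Tansley, E.; and Cartis, C. 2026. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.
- Tansley, E.; Makhlouf, R.; Massart, E.; and Cartis, C. 2026. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.
- Wang, F.-Y. 1997. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Relat. Fields*.
- Williams, F.; Trager, M.; Silva, C.; Panozzo, D.; Zorin, D.; and Bruna, J. 2019. Gradient dynamics of shallow univariate ReLU networks. arXiv:1906.07842.

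# Appendix

## A More Related Works

**Traces of Data in Weights.** Williams et al. (2019) showed that the kinks of a univariate ReLU network can accumulate at the samples. Haim et al. (2022) reconstruct data from max-margin optimality conditions. The guarantees of Loo et al. (2024), Tansley et al. (2026), and Tansley and Cartis (2026) use the initial or reference weights. Iurada et al. (2025) study random features with a readout initialized at zero. In our problem the random initialization is unknown and is much larger than the update, and we prove matching bounds for detection.

**Hidden Directions.** Problem (3) is related to hidden non-Gaussian directions (Diakonikolas, Kane, and Stewart 2017) and planted vectors (Mao and Wein 2021). Here the planted law is generated by training, and its rows are dependent. Testing for linear dependence is familiar from robust subspace recovery (Hardt and Moitra 2013). The conditioned second moment method is standard; see Banks et al. (2018). The smoothing estimate in Lemma 3(i) is a Gaussian form of the idea behind the Harnack inequality of Wang (1997).

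## B Technical Proofs

### Proof of Lemma 1

A uniform unit vector in $\mathbb R^e$ lies within $\epsilon$ of a given $r$-dimensional subspace with probability at most $2^{e/2}\epsilon^{e-r}$. Indeed, the cone over this event inside the unit ball lies in $\mathbb B^r\times\epsilon\mathbb B^{e-r}$, and $\mathbb B^r\times\mathbb B^{e-r}\subset\sqrt2\,\mathbb B^e$.

We have $\ell=\min_{\|w\|=1}\operatorname{dist}(Qw,\operatorname{ran}Q')$. An $\epsilon$-net of the unit sphere of $\mathbb R^r$ gives
$$\mathbb P(\ell\le\epsilon)\le(3/\epsilon)^r\,2^{d/2}(2\epsilon)^{d-r}\le5^d\epsilon^{d-2r}.$$
Summing over dyadic ranges of $\ell$ proves the first claim.

For the second, take an orthonormal basis $e_1,\dots,e_k$ of the span of the inputs in $S$. On the event in question, each $Qe_i$ is within $C\epsilon$ of $\operatorname{ran}Q'$. Given its predecessors, $Qe_i$ is uniform on the sphere of their orthogonal complement, which has dimension at least $d-r$. It must lie within $C\epsilon$ of the projection of $\operatorname{ran}Q'$ onto that complement. This has conditional probability at most $C^d\epsilon^{d-2r}$. Multiply the $k$ bounds. $\square$

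### Proof of Lemma 2

Fix a value $\Delta$ of the displacement. On $\mathcal G\cap\{\hat A-A_0=\Delta\}$, the matrix $\hat A$ is a translate of $A_0$, and the Gaussian density at $A_0$ is at most $e^\Lambda$ times that at $\hat A$. This part of $\nu_{\hat A}$ therefore has density at most $e^\Lambda1\{\Delta\in\mathcal D\}$. Sum over $\Delta$. $\square$

### Proof of Lemma 3

For $0<\theta<1$, obtain $\nu^\theta$ from $\nu$ by replacing $A$ with $\sqrt\theta A+\sqrt{1-\theta}\,W$, where $W$ is an independent standard Gaussian matrix. This operation preserves $\gamma$. Let $F_\theta=d\nu^\theta/d\gamma$. Composing Gaussian kernels gives
$$\Omega_{\theta\Gamma}(\nu)=\mathbb E[F_\theta(Y,v)F_\theta(Y',v)], \tag{12}$$
where $Y,Y'$ are standard Gaussian matrices whose corresponding rows have cross-covariance $\Gamma$. This holds for every $\|\Gamma\|\le1$.

(i) Take $\theta=\|\Gamma\|$ and apply (12) to $\Gamma/\theta$. By Cauchy–Schwarz and $\nu_{\hat A}^\theta\le K\gamma$,
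$$\Omega_\Gamma(\nu_A)\le\int F_\theta^2\,d\gamma\le K\int\frac{(d\nu_A^\theta)^2}{d\nu_{\hat A}^\theta}.$$
The last two measures are coupled mixtures of Gaussians with covariance $(1-\theta)I$ and means at distance at most $\sqrt\theta R$. By joint convexity of $(p,q)\mapsto p^2/q$, the last integral is at most $\exp(\theta R^2/(1-\theta))$. Finally, $1-\theta\ge\ell^2/2$.

(ii) Let $\nu$ be the law of the modified matrix together with $v$, and let $\mathcal I'$ be its inhomogeneity. With $\nu^\theta$ in place of $\nu$, the rotated weights in (3) have likelihood ratio $\mathbb E_QF_\theta(UQ,v)$. By (12), its second moment is $\mathbb E\,\Omega_{\theta\Gamma}(\nu)$.

For $d>2r$, the matrix $\Gamma$ has density proportional to $\det(I-\Gamma^\top\Gamma)^{(d-2r-1)/2}$ on $\{\|\Gamma\|<1\}$ (Eaton 1989, Chapter 7). This density is nonincreasing along rays, so
$$\mathbb E\,\Omega_{\theta\Gamma}(\nu)\le\theta^{-r^2}\,\mathbb E\,\Omega_\Gamma(\nu).$$
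Use $4\,\mathrm{TV}^2\le\chi^2$ and let $\theta\uparrow1$. Total variation is lower semicontinuous under weak convergence, so
$$4\mathcal I'^2\le\mathbb E\,\Omega_\Gamma(\nu)-1.$$

Part (i), applied on the whole probability space with $\hat A=A_0$, gives $\Omega_\Gamma(\nu)\le\exp(2B^2\|\Gamma\|/\ell^2)$. We split the expectation into three ranges.

- On $\ell>1/20$, this bound is uniformly bounded. It tends to one in probability because $\mathbb E\|\Gamma\|_F^2=r^2/d$. The contribution is at most $1+o(1)$.
- On $d^{-1/4}<\ell\le1/20$, Lemma 1 bounds the contribution by $Ce^{2B^2\sqrt d}\,2^{-d}=o(1)$.
- On $\ell\le d^{-1/4}$, use $\nu\le\nu_A+\gamma$. Since $M_\Gamma$ has Gaussian integral one in either argument, $\Omega_\Gamma(\nu)\le\Omega_\Gamma(\nu_A)+3$. The contribution is $o(1)$ by (4) and Lemma 1.

Hence $\mathcal I'\to0$. $\square$

### Proof of Lemma 5

Fix $p$. Let $w_j=\sqrt m\,a_j(0)\cdot x_p$, and let $s_j$ be the other initial gates of neuron $j$. Consider the measure
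$$\lambda_{p,m}=m^{-1/2}\sum_j\delta_{(w_j,s_j,v_j)}.$$
For a bounded interval $J$, the mean of $\lambda_{p,m}(J\times\{(s,v)\})$ tends to $\lambda_p(J\times\{(s,v)\})$, by Assumption 1. Its variance is $O(m^{-1/2})$. By monotonicity, the convergence in probability is uniform over intervals $J\subset[-2L,2L]$.

Only neurons with $|w_j|\le2L$ contribute to $\log\Psi_p^{\bar b}(\hat A,v)$, and each contributes $O(1)$. Discard those that start within $\delta_m+B/\sqrt m$ of another wall. Their expected number is $o(\sqrt m)$. Each remaining neuron keeps its gates $s_j$, which are also those of $\hat a_j$, and satisfies $\sqrt m\,a_j\cdot x_p=\Phi(w_j)$.

Next discard those for which $\Phi(w_j)$ is within $\delta_m$ of a jump of $\bar\varrho_p$. Their heights $w_j$ lie in $O(1)$ intervals of length at most $2\delta_m$. So they number $o_{\mathbb P}(\sqrt m)$, uniformly in $b$.

Every other neuron contributes exactly $\log\bar\varrho_p(\Phi(w_j),s_j,v_j)$. As a function of $w_j$, this is a bounded step function with $O(1)$ steps, uniformly in $b$. Therefore, uniformly in $b$ and $\hat A$,
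$$m^{-1/2}\log\Psi_p^{\bar b}(\hat A,v)=\int\log\bar\varrho_p\circ\Phi\;d\lambda_p+o_{\mathbb P}(1)=\int\varrho_p\log\bar\varrho_p\,d\lambda_p+o_{\mathbb P}(1).$$
The claim follows from (6). $\square$
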